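\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{conjecture}{Constant Payoff Conjecture}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\TV}{TV}
\newenvironment{restate}[1]{\par\bigskip\noindent\textbf{#1.}\itshape}{\par\medskip}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

\begin{center}
\textbf{\Large Varying Discount Rates and the Constant Payoff\\[4pt] Conjecture for Zero-sum Games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Sorin, Venel, and Vigeral conjectured in 2010 that if the finite-horizon values of a zero-sum dynamic game converge uniformly, then the players have nearly optimal strategies under which the expected payoff accumulates at a constant rate.
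The conjecture is known for particular classes, chiefly games with finitely many states.
We prove it with no restriction on the state space, using only the existence of values, their recursive structure, and the ability to mix strategies.
The method is discount shaping: one player optimizes against slightly modified time-varying discount rates, some of which may exceed 1.
For finite stochastic games we obtain two stronger results, both with polynomial rates.
First, every pair of optimal strategies of the $n$-stage game has an asymptotically constant payoff.
Second, the same holds under arbitrary monotone weights, and more generally under weights of small variation, when the players act optimally for the current effective discount rate.
A three-state example shows that the first result fails for strategies that are only asymptotically optimal.

\medskip
\noindent{\it Key words}: stochastic games, constant payoff, varying discounting, limit value, semialgebraic functions
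\end{abstract}

\section{Introduction}\label{sec:intro}

A zero-sum stochastic game, introduced by Shapley \cite{Shapley}, is a Markov Decision Process (MDP) controlled by two opponents.
At each time $t \in \mathbb{Z}_{\ge 0}$, both players select an action.
The actions and the state $s_t$ determine a reward, paid by Player 2 to Player 1, and the law of the next state.
The game is \textbf{finite} when its state and action spaces are finite.

Much of the theory concerns the value of a long game.
This work concerns how that value is earned over time.
A player might collect more than the value early on and pay for it later by moving to poor states.
The constant payoff property says that good play need not involve such a trade.

\subsection{Regular Games}

Let $\bar r_t(s, \sigma, \tau)$ be the expected reward at time $t$ from the initial state $s$ under strategies $\sigma$ and $\tau$.
Let $U_n(s)$ be the value of the game with payoff $\sum_{t < n} \bar r_t$.
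The game is \textbf{regular} if $U_n / n$ converges, uniformly in $s$, to a function $v$, called the \textit{limit value}.

Sorin et al.\ \cite{SVV} show that in a regular one-player problem, nearly optimal plays earn about $v(s)$ per stage on every fraction of the horizon.
With two players and infinitely many states, they find optimal pairs for which this fails, and they propose the following statement instead.

\begin{conjecture}
In a regular game, for every $\varepsilon > 0$ there is $n_0$ such that for all $n \ge n_0$ and all $s$, the game with payoff $\frac1n \sum_{t<n} \bar r_t$ has $\varepsilon$-optimal strategies $\sigma, \tau$ satisfying
\begin{equation*}
\Big| \frac1n \sum_{t < N} \big(\bar r_t(s, \sigma, \tau) - v(s)\big) \Big| \le \varepsilon \quad (\forall N \le n) \ .
\end{equation*}
\end{conjecture}

\subsection{Varying Discounting}

Chen and Allen \cite{CA} study MDPs whose discount rates vary and may exceed 1.
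They observe that such rates can steer an optimal policy while the states, actions, and rewards stay fixed.
Our approach to the conjecture resembles the time-dependent form of this idea.

In a regular game, changing a few discount rates hardly affects the normalized value.
A player can therefore guarantee $v(s)$ while giving slightly more or less weight to any chosen period.
Against a nearly optimal opponent, this controls the sign of the surplus earned in that period.
The $n$-stage game has all its rates equal to 1 before the horizon, so our control of both signs uses rates on both sides of 1.

\subsection{Our Contributions}

The main text contains the statements and their interpretation, and \textbf{the proofs are collected in Appendix \ref{sec:proofs}}.
As far as we know, the following results are new.

\begin{itemize}
\setlength{\itemsep}{0pt}
\item[$\square$] We prove the Constant Payoff Conjecture (Theorem \ref{thm:regular} and Corollary \ref{cor:conj}).
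One of the two strategies can be any sufficiently good strategy fixed in advance, and the weights need not be uniform or monotone.
With countably many states and finitely many actions, both strategies can be Markov.

\item[$\square$] For finite games, we prove that \emph{every} pair of optimal strategies of the $n$-stage game has constant payoff up to $O(n^{-\alpha})$, for some $\alpha > 0$ (Theorem \ref{thm:horizon}).

\item[$\square$] For finite games, we prove the constant payoff property for the natural Markov strategies under all monotone weights, and under non-monotone weights of small variation (Theorem \ref{thm:adapted}).

\item[$\square$] We give a three-state game in which a pair of $2n^{-1/6}$-optimal strategies is far from having constant payoff (Theorem \ref{thm:example}).
\end{itemize}

\section{The Varying-discounting Game Framework}\label{sec:frame}

Earlier work on the conjecture proceeds class by class.
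In 2020, Sorin and Vigeral \cite{SV} treat discounted absorbing games.
In 2021, Catoni et al.\ \cite{COZ} prove the property for optimal strategies in all finite discounted games.
In 2022, Oliu-Barton \cite{OB} allows general weights in two classes of finite games, the absorbing and the smooth ones.
In 2024, Ragel and Ziliotto \cite{RZ} construct a particular pair of approximately optimal strategies with constant payoff in every finite game with a long finite horizon.

In a finite game, the history-dependent strategies of Mertens and Neyman \cite{MN} are nearly optimal for all long horizons at once, so they already give existence.
The interest of the finite case lies in Markov strategies and in exactly optimal ones.
In a general regular game, strategies that are good for all long horizons need not exist.

Values under general weights are studied by Ziliotto \cite{Z16, Z18} and Khlopin \cite{Khlopin}, and we use arguments from these works where indicated.
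The reading of weights as time-dependent discount rates also appears in Neyman \cite{Neyman}.

\subsection{Fundamentals}

A \textbf{game} consists of a set $S$ of initial states, a strategy set for each player, and numbers $\bar r_t(s, \sigma, \tau) \in [-1, 1]$.
The norm $\|\cdot\|$ is the supremum norm over $S$.

A \textit{weight sequence} $w = (w_t)_{t \ge 0}$ is non-negative and has finite mass $|w| = \sum_t w_t$.
Its tail from time $t$ is $w^{[t]} = (w_t, w_{t+1}, \dots)$.
An \textit{evaluation} $\theta$ is a weight sequence of mass 1.
Where $w_t > 0$, the corresponding discount rate is $\gamma_{t+1} = w_{t+1} / w_t$.
The return is
\begin{equation*}
G_w(s, \sigma, \tau) = \sum_{t \ge 0} w_t \, \bar r_t(s, \sigma, \tau) \ .
\end{equation*}

All games in this work satisfy three assumptions.

\begin{assumption}\label{asm:mix}
For any strategies $\sigma', \sigma''$ of Player 1 and any $c \in [0,1]$, there is a strategy $\sigma$ with $\bar r_t(s, \sigma, \tau) = c \, \bar r_t(s, \sigma', \tau) + (1 - c) \, \bar r_t(s, \sigma'', \tau)$ for all $t, s, \tau$.
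\end{assumption}

\begin{assumption}\label{asm:value}
For every finitely supported $w$ and every $s$, the value
\begin{equation*}
V_w(s) = \sup_\sigma \inf_\tau G_w(s, \sigma, \tau) = \inf_\tau \sup_\sigma G_w(s, \sigma, \tau)
\end{equation*}
exists.
\end{assumption}

\begin{assumption}\label{asm:rec}
If $w$ and $\tilde w$ are finitely supported and $w_0 = \tilde w_0$, then
\begin{equation*}
\|V_w - V_{\tilde w}\| \le \|V_{w^{[1]}} - V_{\tilde w^{[1]}}\| \ .
\end{equation*}
\end{assumption}

Since the rewards are bounded, truncation shows that $V_w$ exists for every weight sequence, and
\begin{equation}\label{eq:lip}
\|V_w - V_{\tilde w}\| \le \|w - \tilde w\|_1 \ , \qquad V_{cw} = c V_w \quad (c \ge 0) \ .
\end{equation}
A strategy $\sigma$ is \textit{$\varepsilon$-optimal for $w$ at $s$} if $G_w(s, \sigma, \tau) \ge V_w(s) - \varepsilon$ for all $\tau$.
The definition for Player 2 is symmetric, and \textit{optimal} means $0$-optimal.

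In a regular game, we measure the deviation from constant payoff by
\begin{equation*}
\Delta_\theta(s, \sigma, \tau) = \sup_{N \ge 0} \Big| \sum_{t < N} \theta_t \big(\bar r_t(s, \sigma, \tau) - v(s)\big) \Big| \ .
\end{equation*}
The \textit{$n$-stage game} has $\theta_t = 1/n$ for $t < n$, and its deviation is written $\Delta_n$.

\subsection{Special Cases: Standard Games and Incomplete Information}

A \textbf{standard game} has a finite or countable state space $S$, finite action spaces $A$ and $B$, rewards $r(s,a,b) \in [-1,1]$, and transitions $p(s' | s,a,b)$.
Both players observe the states and the past actions.
Assumption \ref{asm:mix} follows from Kuhn's theorem.
Assumptions \ref{asm:value} and \ref{asm:rec} follow from Shapley's recursion
\begin{equation}\label{eq:shapley}
V_{w^{[t]}}(s) = \val_{a,b} \Big[ w_t \, r(s,a,b) + \sum_{s'} p(s' | s,a,b) \, V_{w^{[t+1]}}(s') \Big] \ ,
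\end{equation}
where $\val$ is the value of a matrix game.

A strategy is \textit{Markov} if its mixed action depends only on $(t, s_t)$.
A Markov strategy is \textit{$w$-greedy} if this mixed action is always optimal in the matrix game of Equation \eqref{eq:shapley}.
Summing the recursion over $t$ shows that a $w$-greedy strategy is optimal for $w$ at every state.

The assumptions also hold in the usual models with incomplete information.
There $s$ includes the prior, and Assumption \ref{asm:rec} follows from the recursive formula on beliefs \cite{MSZ}.
Regular examples include repeated games with incomplete information on both sides \cite{MZ} and absorbing games with incomplete information on one side \cite{Rosenberg}.

\subsection{Values under Step Weights}

A weight sequence is a \textit{$q$-step sequence} if there are integers $0 = t_0 \le t_1 \le \dots \le t_q$ such that it is constant on each $[t_{i-1}, t_i)$ and vanishes from $t_q$ onward.
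In a regular game, the constant
\begin{equation*}
C_\eta = \sup_{n \ge 0} \big( \|U_n - n v\| - \eta n \big)
\end{equation*}
is finite and non-negative for every $\eta > 0$.
The next lemma is a quantitative form of a known Tauberian result (Ziliotto \cite{Z18}; see also Khlopin \cite{Khlopin}).
We include its short proof.

\begin{lemma}\label{lem:step}
In a regular game, every $q$-step sequence $w$ and every $\eta > 0$ satisfy
\begin{equation*}
\big\| V_w - |w| v \big\| \le 2q \big( \eta |w| + (C_\eta + 1) \|w\|_\infty \big) \ .
\end{equation*}
\end{lemma}

The steps may go up as well as down, so the lemma covers discount rates above 1.

\section{Discount Shaping in Regular Games}\label{sec:shape}

\subsection{Shaped Evaluations}

Fix an evaluation $\theta$ and $\varepsilon \in (0, 1/3]$, and let $J = \lceil 1/\varepsilon \rceil$.
For $1 \le j < J$, let $I_j$ be the set of times $t$ with $(j-1)/J \le \sum_{i<t} \theta_i < j/J$, and let $I_J$ contain all remaining times.
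These blocks are consecutive intervals, possibly empty, and each has $\theta$-mass at most $\varepsilon + \|\theta\|_\infty$.

For $h \in [-1,1]^J$, define the \textbf{shaped weights}
\begin{equation*}
\theta^h_t = (1 + \varepsilon h_j) \, \theta_t \quad (t \in I_j) \ .
\end{equation*}
Shaping changes the discount rates only at block boundaries.
Passing from $I_j$ to $I_{j+1}$, the rate is multiplied by $(1 + \varepsilon h_{j+1}) / (1 + \varepsilon h_j)$.
The distance between the shaped values and the limit value is
\begin{equation*}
\kappa(\theta, \varepsilon) = \sup_{h \in [-1,1]^J} \big\| V_{\theta^h} - |\theta^h| v \big\| \ .
\end{equation*}
If this distance is small, then the payoff can be made nearly constant.

\begin{lemma}\label{lem:shape}
In a regular game, let $\tau$ be $\delta$-optimal for $\theta$ at $s$.
Then some $\sigma$ is $3\varepsilon$-optimal for $\theta$ at $s$ and satisfies
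\begin{equation*}
\Delta_\theta(s, \sigma, \tau) \le \frac{2\kappa(\theta, \varepsilon) + \delta}{\varepsilon} + 3\varepsilon + 2\|\theta\|_\infty \ .
\end{equation*}
In a standard game, $\sigma$ can be chosen $\theta^h$-greedy for some $h \in [-1,1]^J$.
\end{lemma}

Comparing a game with a small perturbation of its payoff is the idea behind the marginal value formula of Mills \cite{Mills}.
Here the comparison gives one inequality for each direction $h$, and a minimax or fixed point argument combines all directions into a single strategy.
In the $n$-stage game, keeping all rates at most 1 would force $h$ to be non-increasing.
The comparison would then bound the accumulated surplus from below only.

\subsection{The Constant Payoff Theorem}

A sequence of evaluations $\theta^{(k)}$ is \textbf{tame} if $\|\theta^{(k)}\|_\infty \to 0$ and, for every $d > 0$, there is $q$ such that all but finitely many $\theta^{(k)}$ lie within $\ell^1$-distance $d$ of a $q$-step sequence.

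For example, let $f$ be any probability density on $[0, \infty)$ and set $\theta^{(k)}_t = \int_{t/k}^{(t+1)/k} f$.
This sequence is tame because step functions are dense in $L^1$.
The choices $f = 1_{[0,1]}$, $f(z) = e^{-z}$, and $f(z) = (1+z)^{-2}$ give finite horizons, geometric discounting, and a hyperbolic form of discounting.

\begin{theorem}\label{thm:regular}
Consider a regular game, a tame sequence $\theta^{(k)}$, and $\varepsilon \in (0, 1/3]$.
There is $k_0$ such that the following holds for all $k \ge k_0$ and $s \in S$.
For every $\tau$ that is $\varepsilon^2$-optimal for $\theta^{(k)}$ at $s$, some $\sigma$ is $3\varepsilon$-optimal for $\theta^{(k)}$ at $s$ and satisfies
\begin{equation*}
\Delta_{\theta^{(k)}}(s, \sigma, \tau) \le 7\varepsilon \ .
\end{equation*}
In a standard game, $\sigma$ can be chosen Markov.
\end{theorem}

\begin{corollary}\label{cor:conj}
The Constant Payoff Conjecture holds.
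In a standard game, it holds with Markov strategies, one of which is exactly optimal.
\end{corollary}

As in the conjecture, the strategy $\sigma$ may depend on the initial state.

\section{Finite Games}\label{sec:finite}

Theorem \ref{thm:regular} selects a suitable strategy.
In finite games, we show that the natural strategies already have constant payoff.
Throughout this section, the game is standard and $S$ is finite.

For $W \in \mathbb{R}^S$, define
\begin{equation}\label{eq:psi}
\Psi(W)(s) = \val_{a,b} \Big[ r(s,a,b) + \sum_{s'} p(s' | s,a,b) W(s') \Big] \ .
\end{equation}
The map $\Psi$ is non-expansive, and $U_{n+1} = \Psi(U_n)$.
Let $x$ and $y$ assign a mixed action of Player 1 and Player 2, respectively, to each state, and let $P(x,y)$ be the resulting transition matrix.
The pair $(x,y)$ is \textit{$W$-optimal} if both mixed actions are optimal in Equation \eqref{eq:psi} at every state.

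Let $v_\lambda$ be the value for the weights $\lambda (1-\lambda)^t$, where $\lambda \in (0,1]$.
We use two theorems of Bewley and Kohlberg.

\begin{itemize}
\item[(BK1)] The map $\lambda \mapsto v_\lambda$ is semialgebraic.
Near $0$ it is a convergent power series in $\lambda^{1/M}$ for some integer $M \ge 1$.
Its constant term is $v = \lim_n U_n / n$ \cite{BK1}.

\item[(BK2)] There are an integer $M \ge 1$, vectors $c_1, \dots, c_M \in \mathbb{R}^S$, and a constant $C$ such that $\|U_n - \sum_{i=1}^M c_i n^{i/M}\| \le C \log(n+1)$ for all $n \ge 1$ \cite{BK2}.
Necessarily $c_M = v$.
\end{itemize}

\subsection{An Almost Harmonic Potential}

Under optimal play, constant payoff reduces to showing that $\E[v(s_t)]$ stays close to $v(s_0)$.
Over $n$ stages, this calls for a one-step drift of order $o(1/n)$.
We obtain such a drift by replacing $v$ with a time-dependent potential, namely the derivative of an approximate total value with respect to the remaining duration.

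\begin{lemma}\label{lem:harm}
Let $u: [1, \infty) \to \mathbb{R}^S$ be semialgebraic, with $\Psi(u(z)) - u(z)$ bounded as $z \to \infty$.
There are $\alpha > 0$ and $z_0$ such that for all $z \ge z_0$, all $W$ with $\|W - u(z)\| \le z^\alpha$, and all $W$-optimal pairs $(x,y)$,
\begin{equation*}
\|P(x,y) \, u'(z) - u'(z)\| \le z^{-1-\alpha} \ .
\end{equation*}
\end{lemma}

Semialgebraicity and first-order optimality conditions in the discount parameter are also central in Catoni et al.\ \cite{COZ}.
The additional feature of Lemma \ref{lem:harm} is that it holds on a neighborhood of $u(z)$ whose radius grows polynomially.
This neighborhood absorbs the logarithmic error in (BK2).

\subsection{Optimal Strategies with a Finite Horizon}

\begin{theorem}\label{thm:horizon}
For every finite game there are $C, \alpha > 0$ such that for all $n$ and $s$, every pair $(\sigma, \tau)$ of optimal strategies of the $n$-stage game at $s$ satisfies
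\begin{equation*}
\Delta_n(s, \sigma, \tau) \le C n^{-\alpha} \ , \qquad \big| \E[v(s_N)] - v(s) \big| \le C (n-N)^{-\alpha} \quad (\forall N < n) \ .
\end{equation*}
\end{theorem}

The strategies may depend on the whole history.
In particular, the theorem applies to the output of backward induction under any tie-breaking rule.

\subsection{Adapted Strategies under Varying Discounting}

Now let $\theta_t = \theta_0 \gamma_1 \cdots \gamma_t$ be an evaluation generated by arbitrary non-negative discount rates.
Equivalently, its support is an interval $[0, H)$ with $H \le \infty$.
Define
\begin{equation*}
T_t = \sum_{i \ge t} \theta_i \ , \qquad \lambda_t = \frac{\theta_t}{T_t} \quad (t < H) \ , \qquad \TV_\beta(\theta) = \sum_{t \ge 0} \big| \theta_{t+1}^\beta - \theta_t^\beta \big| \ .
\end{equation*}
A strategy is \textbf{$\theta$-adapted} if, after every history at a time $t < H$, its mixed action is optimal in the matrix game
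\begin{equation*}
\Big[ \lambda_t \, r(s_t,a,b) + (1 - \lambda_t) \sum_{s'} p(s' | s_t,a,b) \, v_{\lambda_t}(s') \Big]_{a,b} \ .
\end{equation*}
For instance, a player may use at time $t$ a stationary optimal strategy of the $\lambda_t$-discounted game.
This gives a Markov strategy that does not depend on the initial state.

\begin{theorem}\label{thm:adapted}
For every finite game there are $C, \beta > 0$ such that the following holds for every evaluation $\theta$ whose support is an interval $[0,H)$, and every $s$.
All $\theta$-adapted strategies $\sigma, \tau$ are $C \TV_\beta(\theta)$-optimal for $\theta$ at $s$, and
\begin{equation*}
\Delta_\theta(s, \sigma, \tau) \le C \TV_\beta(\theta) \ .
\end{equation*}
\end{theorem}

The near-optimality of adapted strategies under a variation condition of this kind is due to Ziliotto \cite{Z16}.
The new assertion is the bound on $\Delta_\theta$.

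If $\theta$ is non-increasing, then $\TV_\beta(\theta) = \theta_0^\beta$.
For such weights, Theorem \ref{thm:adapted} extends the constant payoff property from the two classes in \cite{OB} to all finite games.
If $\theta$ consists of $q$ monotone runs, then $\TV_\beta(\theta) \le q \|\theta\|_\infty^\beta$, so long periods with rates above 1 are allowed.
Some condition beyond $\|\theta\|_\infty \to 0$ is necessary, since otherwise even $V_\theta$ may fail to approach $v$ \cite{Z16}.

\section{A Counterexample}\label{sec:example}

With one player, all nearly optimal plays have nearly constant payoff \cite{SVV}.
The two-player counterexample in \cite{SVV} uses infinitely many states.
We show that three states suffice when the strategies are only asymptotically optimal.

\subsection{The Environment}

The game has a live state $s^\circ$ and two absorbing states, with rewards $0$ and $-1$ per stage.
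In $s^\circ$, each player chooses \textit{stay}, \textit{risk}, or \textit{quit}: \\
(i) If either player quits, the reward is $0$ and play moves to the absorbing state with reward $0$. \\
(ii) If both players risk, the reward is $0$ and play moves to the absorbing state with reward $-1$. \\
(iii) Otherwise, the reward is $1$ and play remains in $s^\circ$.

Either player can force the return $0$ by quitting at once.
Hence $V_w(s^\circ) = v(s^\circ) = 0$ for every $w$.

\subsection{Result for Nearly Optimal Strategies}

\begin{theorem}\label{thm:example}
For every even $n$, the $n$-stage version of this game has $2n^{-1/6}$-optimal strategies $\sigma, \tau$ at $s^\circ$ with $\Delta_n(s^\circ, \sigma, \tau) \ge 1/4 - 2n^{-1/6}$.
\end{theorem}

Each player risks with probability of order $n^{-1/2}$.
This is frequent enough for the opponent to monitor, while a joint risk has probability of order $1/n$.
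The threat of quitting then sustains a slow exchange of future value for present reward.

\section{Conclusions and Future Work}

Time-varying discount rates give a way to steer nearly optimal play without moving the limit value.
Allowing them to exceed 1 yields the Constant Payoff Conjecture for all regular games.
In finite games, a time-dependent potential gives more: constant payoff holds for all optimal strategies with a finite horizon, and for all adapted strategies under weights of small variation.

Two questions remain unresolved here.
The first is whether Theorem \ref{thm:horizon} extends to exactly optimal strategies under arbitrary monotone weights.
Our proof relies on (BK2), and we know no analogue of it for such weights.
The second is whether, with infinitely many states, the Markov strategies in Corollary \ref{cor:conj} can be chosen independently of the initial state.

\pagebreak
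\appendix
\section{Appendix}

\subsection{Proofs}\label{sec:proofs}

\begin{restate}{Lemma \ref{lem:step}}
In a regular game, every $q$-step sequence $w$ and every $\eta > 0$ satisfy
$\| V_w - |w| v \| \le 2q ( \eta |w| + (C_\eta + 1) \|w\|_\infty )$.
\end{restate}

\pf
Write $e(w) = \|V_w - |w| v\|$.
We use induction on $q$, and the case $q = 0$ is trivial.
Let $w$ consist of $k \ge 1$ copies of a number $c$, followed by a $(q-1)$-step sequence $w'$.
Both sides of the claim are continuous in $c$ by \eqref{eq:lip}, so we may assume $c > 0$.

Let $N = \lfloor |w'| / c \rfloor$, so that $0 \le |w'| - cN < c$.
Compare $w$ with the sequence consisting of $k + N$ copies of $c$.
Applying Assumption \ref{asm:rec} $k$ times and using $\|v\| \le 1$,
\begin{equation*}
\|V_w - c U_{k+N}\| \le \|V_{w'} - c U_N\| \le e(w') + c + c(\eta N + C_\eta) \ .
\end{equation*}
Moreover,
\begin{equation*}
\big\| c U_{k+N} - |w| v \big\| \le c \big( \eta (k+N) + C_\eta \big) + c \ .
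\end{equation*}
Since $c(k+N) \le |w|$ and $c \le \|w\|_\infty$, adding the two bounds gives
\begin{equation*}
e(w) \le e(w') + 2 \big( \eta |w| + (C_\eta + 1) \|w\|_\infty \big) \ .
\end{equation*}
The induction hypothesis for $w'$ completes the proof.
$\blacksquare$

\begin{restate}{Lemma \ref{lem:shape}}
In a regular game, if $\tau$ is $\delta$-optimal for $\theta$ at $s$, then some $3\varepsilon$-optimal $\sigma$ satisfies
$\Delta_\theta(s, \sigma, \tau) \le (2\kappa(\theta, \varepsilon) + \delta)/\varepsilon + 3\varepsilon + 2\|\theta\|_\infty$.
In a standard game, $\sigma$ can be chosen $\theta^h$-greedy for some $h$.
\end{restate}

\pf
Write $\kappa = \kappa(\theta, \varepsilon)$, $\mu = (2\kappa + \delta)/\varepsilon$, and $K = [-1,1]^J$.
For any strategy $\sigma$, define $D(\sigma) \in \mathbb{R}^J$ by
\begin{equation*}
D_j(\sigma) = \sum_{t \in I_j} \theta_t \big( \bar r_t(s, \sigma, \tau) - v(s) \big) \ .
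\end{equation*}
Every interval $[0,N)$ consists of whole blocks and part of at most one further block.
Hence
\begin{equation*}
\Delta_\theta(s, \sigma, \tau) \le \|D(\sigma)\|_1 + 2(\varepsilon + \|\theta\|_\infty) \ ,
\end{equation*}
and it suffices to find a $3\varepsilon$-optimal $\sigma$ with $\|D(\sigma)\|_1 \le \mu + \varepsilon$.

\medskip
\noindent\textit{Step 1: one direction.}
Let $h \in K$ and $\zeta \ge 0$, and let $\sigma$ be $\zeta$-optimal for $\theta^h$ at $s$.
Then
\begin{equation*}
\sum_j (1 + \varepsilon h_j) D_j(\sigma) = G_{\theta^h}(s, \sigma, \tau) - |\theta^h| v(s) \ge -\kappa - \zeta \ .
\end{equation*}
The $\delta$-optimality of $\tau$, together with the definition of $\kappa$ at $h = 0$, gives
\begin{equation*}
\sum_j D_j(\sigma) = G_\theta(s, \sigma, \tau) - v(s) \le \kappa + \delta \ .
\end{equation*}
Subtracting and dividing by $\varepsilon$,
\begin{equation}\label{eq:dir}
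\langle h, D(\sigma) \rangle \ge -\mu - \zeta / \varepsilon \ .
\end{equation}
Also $\|\theta^h - \theta\|_1 \le \varepsilon$, so by \eqref{eq:lip}, every strategy $\tau'$ satisfies
\begin{equation}\label{eq:stillopt}
G_\theta(s, \sigma, \tau') \ge V_{\theta^h}(s) - \zeta - \varepsilon \ge V_\theta(s) - \zeta - 2\varepsilon \ .
\end{equation}

\noindent\textit{Step 2: all directions.}
Let $\mathcal{D}$ be the set of vectors $D(\sigma)$, where $\sigma$ ranges over the strategies that are $3\varepsilon$-optimal for $\theta$ at $s$.
This set is bounded, and it is convex by Assumption \ref{asm:mix}.
Inequalities \eqref{eq:dir} and \eqref{eq:stillopt}, with $\zeta \downarrow 0$, show that $\sup_{D \in \mathcal{D}} \langle h, D \rangle \ge -\mu$ for every $h \in K$.
By the minimax theorem on the compact convex sets $\overline{\mathcal{D}}$ and $K$,
\begin{equation*}
-\min_{D \in \overline{\mathcal{D}}} \|D\|_1 = \max_{D \in \overline{\mathcal{D}}} \min_{h \in K} \langle h, D \rangle = \min_{h \in K} \max_{D \in \overline{\mathcal{D}}} \langle h, D \rangle \ge -\mu \ .
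\end{equation*}
Thus some $D \in \mathcal{D}$ has $\|D\|_1 \le \mu + \varepsilon$, which proves the first assertion.

\medskip
\noindent\textit{Step 3: standard games.}
The set $\mathcal{M}$ of Markov strategies of Player 1 is a countable product of simplices.
It is convex, and compact in the product topology.

The map $D$ is continuous on $\mathcal{M}$.
Indeed, $\bar r_t(s, \sigma, \tau)$ is a sum over countably many histories of terms continuous in $\sigma$.
Each term is bounded in absolute value by the product of the transition probabilities along its history, and these products sum to at most $(|A||B|)^{t+1}$.
Dominated convergence applies to this sum, and then to the sum over $t$.

Let $O(h) \subseteq \mathcal{M}$ be the set of $\theta^h$-greedy strategies.
It is non-empty and convex.
By \eqref{eq:lip}, the matrices in Equation \eqref{eq:shapley} for $w = \theta^h$ are continuous in $h$, so $O$ has a closed graph.
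Let $L(\sigma)$ be the set of minimizers of $\langle h, D(\sigma) \rangle$ over $h \in K$.
It is also non-empty and convex, and $L$ has a closed graph.

On a non-empty compact convex subset of a locally convex Hausdorff space, a self-correspondence with a closed graph and non-empty convex values has a fixed point \cite{Glicksberg}.
Applying this to $(\sigma, h) \mapsto O(h) \times L(\sigma)$ gives $\sigma \in O(h)$ with $h \in L(\sigma)$.
Step 1 applies with $\zeta = 0$.
Therefore $\sigma$ is $2\varepsilon$-optimal for $\theta$, and $-\|D(\sigma)\|_1 = \langle h, D(\sigma) \rangle \ge -\mu$.
$\blacksquare$

\begin{restate}{Theorem \ref{thm:regular}}
Consider a regular game, a tame sequence $\theta^{(k)}$, and $\varepsilon \in (0,1/3]$.
For all large $k$, every $s$, and every $\varepsilon^2$-optimal $\tau$, some $3\varepsilon$-optimal $\sigma$ satisfies $\Delta_{\theta^{(k)}}(s, \sigma, \tau) \le 7\varepsilon$.
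In a standard game, $\sigma$ can be chosen Markov.
\end{restate}

\pf
Let $d = \varepsilon^2 / 12$, and take the corresponding $q$ from the definition of tameness.
For large $k$, write $\theta = \theta^{(k)}$ and choose a $q$-step sequence $w$ with $\|\theta - w\|_1 \le d$.
Replacing $w_t$ by $\min\{w_t, \|\theta\|_\infty\}$ preserves both properties, so assume $\|w\|_\infty \le \|\theta\|_\infty$.

For $h \in [-1,1]^J$, let $w^h_t = (1 + \varepsilon h_j) w_t$ on the block $I_j$ of $\theta$.
Then $w^h$ is a $(q+J)$-step sequence, and
\begin{equation*}
|w^h| \le 2 \ , \qquad \|w^h\|_\infty \le 2\|\theta\|_\infty \ , \qquad \|\theta^h - w^h\|_1 \le 4d/3 \ .
\end{equation*}
By \eqref{eq:lip} and Lemma \ref{lem:step}, for every $\eta > 0$,
\begin{equation*}
\kappa(\theta, \varepsilon) \le 3d + 4(q + J) \big( \eta + (C_\eta + 1) \|\theta\|_\infty \big) \ .
\end{equation*}
Here $3d = \varepsilon^2/4$, and $q$ and $J$ do not depend on $k$.
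Choose $\eta$ small and then $k_0$ large, so that $\kappa(\theta^{(k)}, \varepsilon) \le \varepsilon^2/2$ and $\|\theta^{(k)}\|_\infty \le \varepsilon$ for all $k \ge k_0$.
Lemma \ref{lem:shape} with $\delta = \varepsilon^2$ now gives a deviation of at most $2\varepsilon + 3\varepsilon + 2\varepsilon$.
In a standard game it provides a greedy strategy, which is Markov.
$\blacksquare$

\begin{restate}{Corollary \ref{cor:conj}}
The Constant Payoff Conjecture holds.
In a standard game, it holds with Markov strategies, one of which is exactly optimal.
\end{restate}

\pf
The $n$-stage evaluations are $1$-step sequences with largest weight $1/n$, so they form a tame sequence.
Given the tolerance $\varepsilon$ of the conjecture, apply Theorem \ref{thm:regular} with $\varepsilon_1 = \min\{\varepsilon/7, 1/3\}$.
An $\varepsilon_1^2$-optimal $\tau$ exists by Assumption \ref{asm:value}.
In a standard game, take $\tau$ greedy for the $n$-stage evaluation.
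$\blacksquare$

\bigskip
The next proof uses three standard facts about semialgebraic sets \cite{BCR, vdD}.
\begin{itemize}
\setlength{\itemsep}{0pt}
\item[(S1)] A set defined from semialgebraic sets by a first-order formula is semialgebraic.
A semialgebraic subset of $\mathbb{R}$ is a finite union of points and intervals.
\item[(S2)] A semialgebraic family of non-empty sets has a semialgebraic selection.
\item[(S3)] For large $z$, a semialgebraic function $f(z)$ is a convergent series $\sum_{i \le i_0} f_i z^{i/M}$.
In particular, it is eventually smooth and polynomially bounded.
Either it stays bounded, and then $z f'(z) \to 0$, or $|f|$ grows at least like a positive power of $z$.
\end{itemize}
By (S1), the map $\Psi$ and the relation ``$(x,y)$ is $W$-optimal'' are semialgebraic, as is the derivative of a semialgebraic function.

\begin{restate}{Lemma \ref{lem:harm}}
Let $u$ be semialgebraic, with $\Psi(u(z)) - u(z)$ bounded as $z \to \infty$.
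There is $\alpha > 0$ such that $\|P(x,y) u'(z) - u'(z)\| \le z^{-1-\alpha}$ for all large $z$, all $W$ with $\|W - u(z)\| \le z^\alpha$, and all $W$-optimal $(x,y)$.
\end{restate}

\pf
Choose $z_1$ such that $u$ is smooth on $[z_1, \infty)$.
For $R \ge 1$, let $E_R$ be the set of $z \ge z_1$ for which some $W$ and some $W$-optimal $(x,y)$ satisfy
\begin{equation}\label{eq:bad}
\|W - u(z)\| \le R \ , \qquad z \, \|P(x,y) u'(z) - u'(z)\| > 1/R \ .
\end{equation}
The set $\{(R,z) : z \in E_R\}$ is semialgebraic.

\medskip
\noindent\textit{Step 1: each $E_R$ is bounded.}
Otherwise $E_R$ contains a half-line.
By (S2) and (S3), we can choose witnesses $W(z), x(z), y(z)$ for \eqref{eq:bad} that are semialgebraic and smooth for large $z$.
Write $P(z) = P(x(z), y(z))$.

Fix a state $s$, and let $Q(z)$ be the matrix in Equation \eqref{eq:psi} for $W(z)$.
Then $\Psi(W(z))(s) = x_s(z)^\top Q(z) y_s(z)$.
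By optimality, the function $\xi \mapsto x_s(\xi)^\top Q(z) y_s(z)$ has a maximum at $\xi = z$, so $x_s'(z)^\top Q(z) y_s(z) = 0$.
Symmetrically, $x_s(z)^\top Q(z) y_s'(z) = 0$.
Only the term with $Q'(z)$ survives in the product rule, which gives
\begin{equation}\label{eq:env}
\frac{d}{dz} \Psi(W(z)) = P(z) W'(z) \ .
\end{equation}

Let $f(z) = W(z) - u(z)$ and $g(z) = \Psi(W(z)) - u(z)$.
Both are semialgebraic.
Both stay bounded, since $\|f\| \le R$ and $\|g\| \le R + \|\Psi(u) - u\|$.
Equation \eqref{eq:env} reads $u' + g' = P(u' + f')$.
Hence, by (S3),
\begin{equation*}
z \, \|P u' - u'\| = z \, \|g' - P f'\| \le z\|g'\| + z\|f'\| \to 0 \ ,
\end{equation*}
contradicting \eqref{eq:bad}.

\medskip
\noindent\textit{Step 2: the bound is polynomial in $R$.}
The function $Z(R) = \sup(E_R \cup \{z_1\})$ is finite by Step 1 and semialgebraic by (S1).
By (S3), there is an integer $c \ge 1$ with $Z(R) < R^c$ for all large $R$.
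Set $\alpha = 1/c$.
For large $z$ and $R = z^\alpha$, we have $z = R^c > Z(R)$.
Thus $z \notin E_R$, which is the claim.
$\blacksquare$

\begin{restate}{Theorem \ref{thm:horizon}}
For every finite game there are $C, \alpha > 0$ such that every optimal pair of the $n$-stage game at $s$ satisfies $\Delta_n(s, \sigma, \tau) \le C n^{-\alpha}$ and $|\E[v(s_N)] - v(s)| \le C(n-N)^{-\alpha}$ for all $N < n$.
\end{restate}

\pf
Expectations are taken under $(\sigma, \tau)$ from $s$, and the constants $C_i$ depend only on the game.

\medskip
\noindent\textit{Step 1: optimality along the play.}
We claim that after every history of positive probability at a time $t < n$, both mixed actions are optimal in Equation \eqref{eq:psi} at $s_t$ with $W = U_{n-t-1}$.

Let $x_0$ and $y_0$ be the mixed actions at time $0$.
Player 2 may play any action and then continue optimally.
Since $\sigma$ guarantees the total $U_n(s)$, the mixed action $x_0$ is optimal in the matrix game with $W = U_{n-1}$.
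The same holds for $y_0$.

Let $c(a,b,s') \le U_{n-1}(s')$ be the total guaranteed by the continuation of $\sigma$ after $(a,b,s')$.
Player 2 may play $y_0$ and then a best reply to that continuation, so
\begin{equation*}
U_n(s) \le \E[r(s,a_0,b_0) + c(a_0,b_0,s_1)] \le \E[r(s,a_0,b_0) + U_{n-1}(s_1)] = U_n(s) \ .
\end{equation*}
Hence the continuation of $\sigma$ is optimal after every $(a,b,s')$ of positive probability.
The same holds for $\tau$, and the claim follows by induction on $t$.
In particular,
\begin{equation}\label{eq:total}
\sum_{t < N} \bar r_t(s, \sigma, \tau) = U_n(s) - \E[U_{n-N}(s_N)] \quad (\forall N \le n) \ .
\end{equation}

\noindent\textit{Step 2: the potential.}
Let $u(z) = \sum_{i=1}^M c_i z^{i/M}$ be given by (BK2).
Since $\Psi$ is non-expansive and $\|U_{m+1} - U_m\| \le 1$,
\begin{equation*}
\|\Psi(u(m)) - u(m)\| \le 2\|U_m - u(m)\| + 1 = O(\log m)
\end{equation*}
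along the integers.
By (S3), the semialgebraic function $\|\Psi(u(z)) - u(z)\|$ therefore stays bounded, and Lemma \ref{lem:harm} applies.
Its conclusion is preserved when $\alpha$ decreases, so assume $\alpha \le \min\{1/M, 1/2\}$.
The formula for $u$ and (BK2) then give, for all $m \ge 1$,
\begin{equation}\label{eq:ubounds}
\begin{gathered}
\|u'(m) - v\| \le C_1 m^{-\alpha} \ , \qquad \|u'(m+1) - u'(m)\| \le C_1 m^{-1-\alpha} \ , \\
\|U_m - m v\| \le C_1 m^{1-\alpha} \ .
\end{gathered}
\end{equation}
Choose an integer $m_0 \ge \max\{z_0, 1\}$ such that $\|U_m - u(m)\| \le m^\alpha$ for all $m \ge m_0$.

\medskip
\noindent\textit{Step 3: the drift.}
Let $\Phi_t = u'(n-t)$, and suppose $m = n - t - 1 \ge m_0$.
By Step 1, the mixed actions played at $s_t$ can almost surely be completed, at the other states, to a $U_m$-optimal pair.
Lemma \ref{lem:harm} with $z = m$ and $W = U_m$, together with \eqref{eq:ubounds}, gives
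\begin{equation*}
\big| \E[\Phi_{t+1}(s_{t+1})] - \E[\Phi_t(s_t)] \big| \le (1 + C_1) \, m^{-1-\alpha} \ .
\end{equation*}
If $n - N \ge m_0$, sum over $t < N$ and replace $\Phi_0$ and $\Phi_N$ by $v$ using \eqref{eq:ubounds}.
This yields
\begin{equation}\label{eq:mart}
\big| \E[v(s_N)] - v(s) \big| \le C_2 (n-N)^{-\alpha} \ .
\end{equation}
The left side is at most 2, so after enlarging $C_2$ the bound holds for all $N < n$.

\medskip
\noindent\textit{Step 4: the payoff.}
By Equation \eqref{eq:total}, with $m = n - N$,
\begin{equation*}
\sum_{t<N} \big( \bar r_t - v(s) \big) = \big( U_n(s) - n v(s) \big) - \E[U_m(s_N) - m v(s_N)] - m \big( \E[v(s_N)] - v(s) \big) \ .
\end{equation*}
By \eqref{eq:ubounds} and \eqref{eq:mart}, the right side is at most $(2C_1 + C_2) n^{1-\alpha}$ in absolute value.
Dividing by $n$ completes the proof.
$\blacksquare$

\begin{restate}{Theorem \ref{thm:adapted}}
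For every finite game there are $C, \beta > 0$ such that, for every evaluation $\theta$ with support $[0,H)$, all $\theta$-adapted strategies are $C\TV_\beta(\theta)$-optimal and satisfy $\Delta_\theta(s, \sigma, \tau) \le C \TV_\beta(\theta)$.
\end{restate}

\pf
\textit{Step 1: the potential.}
Let $z = (1-\lambda)/\lambda$ and $u(z) = z v_\lambda$.
Equation \eqref{eq:shapley} for geometric weights gives $\Psi(u(z)) = (1+z) v_\lambda$.
Thus $\Psi(u(z)) - u(z) = v_\lambda$ is bounded, and $u$ is semialgebraic by (BK1).
Lemma \ref{lem:harm} therefore applies.
The matrix game in the definition of adapted strategies is $\lambda$ times the one in Equation \eqref{eq:psi} with $W = u(z)$, so the two have the same optimal mixed actions.

Fix a small $\bar\lambda \in (0, 1/2]$, and define
\begin{equation*}
\Phi_\lambda = u'(z) = v_\lambda - \lambda(1-\lambda) \frac{d v_\lambda}{d\lambda} \quad (0 < \lambda \le \bar\lambda) \ , \qquad \Phi_\lambda = \Phi_{\bar\lambda} \quad (\lambda > \bar\lambda) \ .
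\end{equation*}
Also set $\Phi_0 = v_0 = v$.
By (BK1), on $[0, \bar\lambda]$ both $v_\lambda$ and $\Phi_\lambda$ are convergent power series in $\lambda^{1/M}$ with constant term $v$.
On $[\bar\lambda, 1]$, the map $v_\lambda$ is Lipschitz by \eqref{eq:lip}.
Hence there are $\beta \in (0, 1/2]$ and $C_1$ such that
\begin{align}
\|v_\lambda - v_\mu\| \ , \ \|\Phi_\lambda - \Phi_\mu\| &\le C_1 |\lambda^\beta - \mu^\beta| && (\lambda, \mu \in [0,1]) \ , \label{eq:holder} \\
\|P(x,y) \Phi_\lambda - \Phi_\lambda\| &\le C_1 \lambda^{1+\beta} && (\lambda \in (0,1], \ (x,y) \ u(z)\text{-optimal}) \ . \label{eq:drift}
\end{align}
Inequality \eqref{eq:drift} follows from Lemma \ref{lem:harm} when $\lambda \le \bar\lambda$, and from the boundedness of $\Phi_\lambda$ otherwise.

\medskip
\noindent\textit{Step 2: three bounds on the weights.}
Write $\rho = \TV_\beta(\theta)$ and $\ell_t = \lambda_t^\beta$, with $\lambda_H = 0$ if $H$ is finite.
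Since $\theta_t \to 0$, we have $\theta_t^\beta \le \rho$ for every $t$.
We claim that
\begin{equation}\label{eq:three}
T_t \ell_t \le \rho \ , \qquad \sum_{t < H} \theta_t \ell_t \le 2\rho \ , \qquad \sum_{t < H} T_{t+1} |\ell_{t+1} - \ell_t| \le 3\rho \ .
\end{equation}
The first bound holds because $T_t \ell_t = \theta_t^\beta T_t^{1-\beta}$.
For the second,
\begin{equation*}
\sum_{t<H} \theta_t \ell_t \le \rho \sum_{t<H} (T_t - T_{t+1}) T_t^{-\beta} \le \rho \int_0^1 T^{-\beta} \, dT \le 2\rho \ .
\end{equation*}
For the third, a term with $T_{t+1} = 0$ vanishes.
Otherwise, $T_{t+1} = (1-\lambda_t) T_t$ and $1 - (1-\lambda_t)^\beta \le \lambda_t$ give
\begin{equation*}
\begin{aligned}
T_{t+1} |\ell_{t+1} - \ell_t| &\le T_{t+1}^{1-\beta} \big| \theta_{t+1}^\beta - \theta_t^\beta \big| + \theta_t^\beta \, T_{t+1}^{1-\beta} \big( 1 - (1-\lambda_t)^\beta \big) \\
&\le \big| \theta_{t+1}^\beta - \theta_t^\beta \big| + \theta_t \ell_t \ .
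\end{aligned}
\end{equation*}
Summing over $t$ proves the claim.

\medskip
\noindent\textit{Step 3: near-optimality.}
Let $\sigma$ be adapted and $\tau$ arbitrary.
Multiplying the one-stage guarantee by $T_t$ gives, for $t < H$,
\begin{equation*}
\theta_t \bar r_t + T_{t+1} \E[v_{\lambda_t}(s_{t+1})] \ge T_t \E[v_{\lambda_t}(s_t)] \ .
\end{equation*}
Sum over $t < N$, for a finite $N \le H$.
By \eqref{eq:holder} and \eqref{eq:three}, replacing $v_{\lambda_t}$ by $v_{\lambda_{t+1}}$ on the left costs at most $3C_1\rho$ in total.
The sum then telescopes, and replacing the two remaining discounted values by $v$ costs at most $2C_1\rho$.
Thus
\begin{equation}\label{eq:guar}
\sum_{t<N} \theta_t \bar r_t + T_N \E[v(s_N)] - v(s) \ge -5C_1\rho \ .
\end{equation}
If $\tau$ is adapted and $\sigma$ is arbitrary, the same expression is at most $5C_1\rho$.
Taking $N = H$, or $N \to \infty$ when $H = \infty$, shows that adapted strategies guarantee $v(s)$ up to $5C_1\rho$.
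Hence $|V_\theta(s) - v(s)| \le 5C_1\rho$, and they are $10C_1\rho$-optimal.

\medskip
\noindent\textit{Step 4: constant payoff.}
Let both strategies be adapted, and let $N < H$.
Telescoping $\E[\Phi_{\lambda_t}(s_t)]$ with \eqref{eq:holder} and \eqref{eq:drift},
\begin{equation*}
\big| \E[v(s_N)] - v(s) \big| \le C_1 \Big( \ell_0 + \ell_N + \sum_{t<N} \big( \lambda_t \ell_t + |\ell_{t+1} - \ell_t| \big) \Big) \ .
\end{equation*}
For $t < N$, we have $T_N \le T_{t+1}$ and $T_N \lambda_t \le \theta_t$.
By \eqref{eq:three},
\begin{equation*}
T_N \big| \E[v(s_N)] - v(s) \big| \le 7C_1\rho \ .
\end{equation*}
This also holds for $N = H < \infty$, where $T_N = 0$.
Finally, $\sum_{t<N} \theta_t (\bar r_t - v(s))$ equals the left side of \eqref{eq:guar} minus $T_N (\E[v(s_N)] - v(s))$.
Therefore $\Delta_\theta(s, \sigma, \tau) \le 12C_1\rho$.
$\blacksquare$

\begin{restate}{Theorem \ref{thm:example}}
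For every even $n$, the $n$-stage game of Section \ref{sec:example} has $2n^{-1/6}$-optimal strategies at $s^\circ$ with $\Delta_n(s^\circ, \sigma, \tau) \ge 1/4 - 2n^{-1/6}$.
\end{restate}

\pf
Let $a_t, b_t \in \{0,1\}$ indicate that Player 1 and Player 2, respectively, risk at time $t$.
Let $\nu$ be the number of stages played in $s^\circ$ in which nobody quits.
A joint risk at time $t$ yields $0$ and then $n - t - 1$ rewards of $-1$.
The total reward is therefore
\begin{equation}\label{eq:extotal}
\sum_{t < \nu} \big( 1 - (n-t) a_t b_t \big) \ .
\end{equation}

Let $\pi_t = (n-t)^{-1/2}$, and define
\begin{equation*}
X_t = \sum_{i<t} (1 - b_i / \pi_i) \ , \qquad Y_t = \sum_{i<t} (1 - a_i / \pi_i) \ .
\end{equation*}
Under $\sigma$, Player 1 quits if $t \ge n/2$ or $X_t < -n^{5/6}$.
Under $\tau$, Player 2 quits if $t \ge n/2$ or $Y_t > n^{5/6}$.
A player who does not quit risks with probability $\pi_t$ and stays otherwise.

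Fix $\sigma$ and any strategy of Player 2.
The event $\{t < \nu\}$ and the indicator $b_t$ are determined by the history and by Player 2's current action.
Given these, $a_t$ has mean $\pi_t$ on that event.
Since $(n-t)\pi_t = 1/\pi_t$, the expectation of \eqref{eq:extotal} equals $\E[X_\nu]$.
The quitting rule ensures $X_\nu \ge -n^{5/6} - n^{1/2}$, so $\sigma$ is $2n^{-1/6}$-optimal.
Symmetrically, against $\tau$ the expected total is $\E[Y_\nu] \le n^{5/6} + 1$, so $\tau$ is $2n^{-1/6}$-optimal.

Now consider the pair $(\sigma, \tau)$.
Draw independent variables $a_t, b_t$ with mean $\pi_t$ for all $t < n/2$ in advance.
Then $X$ and $Y$ are sums of independent centered variables, each with total variance at most $n^{3/2}$.
By Kolmogorov's inequality, the probability that either exceeds $n^{5/6}$ in absolute value is at most $2n^{-1/6}$.
Outside this event, the first $n/2$ stages agree with the play in which nobody quits.

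In that play, the state at time $t \le n/2$ is live with probability $\prod_{i<t} (1 - \frac{1}{n-i}) = (n-t)/n$.
Its expected reward at time $t < n/2$ is thus
\begin{equation*}
\frac{n-t-1}{n} - \frac{t}{n} = 1 - \frac{2t+1}{n} \ ,
\end{equation*}
and these rewards sum to $n/4$.
The totals of the two plays over $n/2$ stages differ by at most $n$.
Hence $\frac1n \sum_{t < n/2} \bar r_t(s^\circ, \sigma, \tau) \ge 1/4 - 2n^{-1/6}$, while $v(s^\circ) = 0$.
$\blacksquare$

\end{document}
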